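# The Optimal Running Time for Approximating the Sum of Linear Ratios Problem under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

We determine how much time is needed to minimize a sum of $p$ positive linear ratios over a polytope within a factor $\alpha$. For fixed $\alpha>1$ and $\delta>0$, a deterministic algorithm based on linear programs needs time $(\alpha/(\alpha-1))^{(1+\delta)p}$ times a polynomial in the input length. It also handles coefficients of arbitrary sign, with the error measured from the termwise lower bound. Under the strong exponential time hypothesis, $1+\delta$ cannot be replaced by $1-\delta$. Under the randomized form of that hypothesis, this remains true for instances of size polynomial in $p$, and for regularly growing factors $\alpha=o(p/\log p)$. Under the randomized exponential time hypothesis, the best factor attainable in polynomial time has order $p/\log p$.

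## 1. Introduction

We study the sum of linear ratios problem (SLRP)

$$
\min\ f(x)=\sum_{i=1}^{p}\gamma_i\frac{g_i(x)}{h_i(x)}\quad\text{s.t. } x\in\Lambda. \tag{1}
$$

Here $p\ge2$, the nonempty polytope $\Lambda$ is given by linear inequalities, the affine functions $g_i,h_i$ are positive on $\Lambda$, and the $\gamma_i$ may have either sign. All data are rational. We write $N$ for the input length and $f^*$ for the optimal value.

Problem (1) arises in clustering [2] and bond portfolio selection [3], and it is NP-hard [4]. Most global methods for it use branch and bound [5–7], and relaxations continue to be improved [8]. Wang and Zhang [1] treat signed coefficients by a convex separation, a two-part linearization and a deleting rule. They prove convergence but give no bound on the number of iterations. For positive terms and fixed $p$, Depetrini and Locatelli [9] and Mittal and Schulz [10] give fully polynomial approximation schemes. These search grids whose dimension grows with $p$ and whose side length depends on the range of the data.

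Behind this work lies the question of how fast any method can be when there are many ratios. Inapproximability is known for related sparsity problems [11, 12]. To our knowledge, however, no published lower bound identifies the exponential rate for SLRP.

We answer this question under standard complexity hypotheses. Let

$$
f_0=\sum_{i=1}^p\min_{x\in\Lambda}\gamma_i\frac{g_i(x)}{h_i(x)},\qquad \kappa(\alpha)=\ln\frac{\alpha}{\alpha-1}.
$$

Call $x\in\Lambda$ an *$\alpha$-solution* if $f(x)-f_0\le\alpha(f^*-f_0)$. This notion makes sense for all signs. If all $\gamma_i>0$, it implies the usual guarantee $f(x)\le\alpha f^*$.

The strong exponential time hypothesis (SETH) [13] states that for each $\varepsilon>0$ there is a clause width for which CNF satisfiability on $n$ variables cannot be decided in time $O(2^{(1-\varepsilon)n})$. The exponential time hypothesis (ETH) states that, for some $\varepsilon>0$, 3-SAT cannot be decided in time $O(2^{\varepsilon n})$. Their randomized forms refer to bounded-error algorithms. We call a function $\alpha(p)$ *admissible* if it is integer-valued, at least 2, nondecreasing, unbounded, computable in time polynomial in $p$, and $o(p/\log p)$.

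The main results are as follows.

1. For fixed $\alpha>1$ and $\delta>0$, an $\alpha$-solution can be found deterministically in time $e^{(1+\delta)\kappa(\alpha)p}N^{O(1)}$ (Theorem 1).
2. Under SETH the constant $\kappa(\alpha)$ is optimal (Theorem 2). Thus factor 2 costs essentially $2^p$, and factor $1+\varepsilon$ costs essentially $(1+1/\varepsilon)^p$.
3. Under randomized SETH, this holds even for $N$ polynomial in $p$, and the optimal exponent for an admissible factor is $p/\alpha(p)$ (Theorems 1 and 3).
4. Under randomized ETH, the best polynomial-time factor has order $p/\log p$ (Theorems 1 and 4).

Several ideas come from other areas. Esmer et al. [14] find optimal exponential approximation times for subset problems in an oracle model, and our algorithm is a continuous relative of their brute-force search. Grouping terms to trade accuracy for time follows Halldórsson [15]. The number $\kappa(\alpha)$ is the capacity of an additive exponential noise channel [16], and our codes adapt superposition coding [17] and random tree codes to a worst-case setting. The hard polytope uses local distributions in the manner of Sherali and Adams [18]. Gaps for monotone problems were obtained from dispersers by Umans [19] and from hashing by Marx [20]. The new step is a reduction to explicit polytopes that loses nothing in the exponent.

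Section 2 constructs the linear subproblems, and Section 3 states and analyzes the algorithm. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Linear Subproblems of SLRP

For a nonnegative vector $u$, let $|u|$ be the sum of its entries. We say that $u$ *dominates* $t$ if $t\le u$ in every coordinate.

### 2.1. Removing the Signs

Each $l_i=\min_\Lambda\gamma_ig_i/h_i$ is computed by one linear program [21]. Put

$$
\bar g_i=\gamma_ig_i-l_ih_i,\qquad \rho_i=\bar g_i/h_i,\qquad F=\sum_i\rho_i=f-f_0.
$$

Then $\rho_i\ge0$ on $\Lambda$, and a bound $\rho_i(x)\le u_i$ is a linear inequality in $x$.

Let $F^*=f^*-f_0$ and $\zeta=\min_\Lambda\sum_i\bar g_i$. Let $h_{\min}$ and $h_{\max}$ be the extreme values of all the denominators on $\Lambda$. Then

$$
\zeta/h_{\max}\le F^*\le\zeta/h_{\min}. \tag{2}
$$

It therefore suffices to guess the scale of $F^*$ and a vector that dominates the optimal ratios.

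### 2.2. Covering the Simplex

**Lemma 1.** *Fix $a>1$ and $\delta>0$. In time $e^{(1+\delta)\kappa(a)p}p^{O(1)}$ one can list a set $U$ of nonnegative rational vectors $u\in\mathbb R^p$ with $|u|\le a$, such that every $t\ge0$ with $|t|\le1$ is dominated by a member of $U$.*

*Proof.* Choose a rational $a'\in(1,a)$ with $\kappa(a')\le(1+\delta/2)\kappa(a)$. Choose an integer $\beta$ with $a'(\beta+1)+1\le a\beta$. Let $\ell$ be a large constant. By adding zero coordinates we may assume that $\ell$ divides $p$.

For an integer $m\ge1$, put $M=\lceil a'm\rceil$. A uniformly random $u\in\mathbb Z_{\ge0}^{\ell}$ with $|u|=M$ dominates any given $t\in\mathbb Z_{\ge0}^{\ell}$ with $|t|=m$ with probability

$$
\frac{\binom{M-m+\ell-1}{\ell-1}}{\binom{M+\ell-1}{\ell-1}}
=\prod_{j=1}^{\ell-1}\frac{M-m+j}{M+j}\ge e^{-\kappa(a')\ell}.
$$

There are at most $(m+1)^\ell\le e^{\ell m}$ such $t$. Hence greedy selection finds, in time polynomial in $m$, a set $C_m$ of at most $(1+\ell m)e^{\kappa(a')\ell}$ vectors of sum $M$ that dominates all of them. Put $C_0=\{0\}$.

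Let $U$ be the union of the sets

$$
(\beta p)^{-1}\big(C_{m_1}\times\dots\times C_{m_{p/\ell}}\big)
$$

over all nonnegative integers $m_j$ with $\sum_jm_j\le(\beta+1)p$. If $|t|\le1$, the integer vector $\lceil\beta pt\rceil$ has sum at most $(\beta+1)p$. Taking the $m_j$ to be its block sums shows that $t$ is dominated. Every $u\in U$ satisfies $\beta p|u|\le a'(\beta+1)p+p/\ell$, so $|u|\le a$.

There are at most $\big(e((\beta+1)\ell+1)\big)^{p/\ell}$ choices of $(m_j)$. For each choice, the arithmetic–geometric mean inequality gives $\prod_j(1+\ell m_j)\le(1+(\beta+1)\ell^2)^{p/\ell}$. So the list has length $\exp\big(\kappa(a')p+O(p\ell^{-1}\ln\ell)\big)$, and a large $\ell$ gives the claim. ∎

## 3. Algorithm and Its Running Time

### 3.1. Algorithm Statement

Fix $\alpha>1$ and $\delta\in(0,1]$. Choose rationals $a>1$ and $\eta>0$ with $a(1+\eta)\le\alpha$ and $\kappa(a)\le(1+\delta/3)\kappa(\alpha)$. The algorithm also receives a group size $s\ge1$.

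**Step 1.** Compute the $l_i$, $h_{\min}$, $h_{\max}$ and $\zeta$. If $\zeta=0$, return a point attaining $\zeta$.

**Step 2.** Split the ratios into $\lceil p/s\rceil$ groups of size at most $s$, and let $j(i)$ be the group of ratio $i$. Obtain $U$ from Lemma 1 in dimension $\lceil p/s\rceil$, with parameters $a$ and $\delta/3$.

**Step 3.** Let $E$ run through the numbers $(1+\eta)^j\zeta/h_{\max}$, $j=0,1,\dots$, up to the first that is at least $\zeta/h_{\min}$. For each $E$ and each $u\in U$, seek a solution of the linear system

$$
x\in\Lambda,\qquad \bar g_i(x)\le E\,u_{j(i)}\,h_i(x)\quad(i=1,\dots,p). \tag{3}
$$

**Step 4.** Return the best point found.

### 3.2. Guarantee of the Algorithm

**Theorem 1.** *The algorithm returns an $s\alpha$-solution in time $e^{(1+\delta)\kappa(\alpha)\lceil p/s\rceil}N^{O(1)}$. Consequently, for coefficients of arbitrary sign and each fixed $\delta>0$, one can find deterministically:*

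*(i) an $\alpha$-solution in time $e^{(1+\delta)\kappa(\alpha)p}N^{O(1)}$, for fixed $\alpha>1$;*

*(ii) an $\alpha(p)$-solution in time $e^{(1+\delta)p/\alpha(p)}N^{O(1)}$, for admissible $\alpha(p)$;*

*(iii) a $\max\{2,cp/\log p\}$-solution in polynomial time, for fixed $c>0$.*

*Proof.* If $\zeta=0$, Step 1 returns a point with $F=0$, which is optimal. Otherwise, by (2), some $E$ lies in $[F^*,(1+\eta)F^*]$.

Let $x^*$ be optimal, and let $t_j$ be the largest value of $\rho_i(x^*)/E$ in group $j$. Then $|t|\le1$, so some $u\in U$ dominates $t$, and $x^*$ solves (3) for this pair. Any solution $x$ for this pair has $F(x)\le sE|u|\le s\alpha F^*$.

The number of values of $E$ and the length of each system are polynomial in $N$. Since $(1+\delta/3)^2\le1+\delta$, the time bound follows.

For (i), take $s=1$. For (ii), note that $\alpha_0\kappa(\alpha_0)\to1$ as $\alpha_0\to\infty$. Use a large constant factor $\alpha_0$, a smaller $\delta$, and $s=\lfloor\alpha(p)/\alpha_0\rfloor$. The finitely many $p$ with $\alpha(p)<\alpha_0$ are covered by (i). For (iii), use factor 2 and $s=\max\{1,\lfloor cp/(2\log p)\rfloor\}$. ∎

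## 4. Matching Lower Bounds

The reduction has two parts. The first encodes truth assignments as vectors of small sum, so that no vector of moderately larger sum dominates many encodings. The second builds a polytope on which a small objective value yields such a dominating vector. The few dominated encodings can then be told apart by a hash value, and this forces the linear constraints to describe an actual satisfying assignment.

### 4.1. First Part: A Code with Few Dominated Words

Fix positive integers $b$ and $d$. A *word* is a sequence $z=(y_1,\dots,y_c)$ of blocks $y_j\in\{0,1\}^b$, with $1\le c\le d$. We write $zy$ for $z$ followed by the block $y$.

A *$(W,B,K)$-code* assigns to each word a vector $S(z)\in\mathbb Z^p$, with $S(\emptyset)=(1,\dots,1)$, such that:

- (S1) $S(z)\le S(zy)$ and $|S(z)|\le W$ always hold;
- (S2) each $u\ge0$ with $|u|\le B$ dominates $S(z)$ for at most $K$ words $z$.

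Codes will be presented by *staged circuits*. The input wires are $y_1,\dots,y_d$. Every other wire is a gate, that is, a function of two earlier wires given by a table over their finite value sets. Each wire has a stage. The input $y_c$ has stage $c$, and the stage of a gate is at least the stages of its arguments. Thus a wire of stage at most $c$ depends only on $y_1,\dots,y_c$.

The coordinate $S(y_1,\dots,y_c)_i$ must be carried by a wire $w_{c,i}$ of stage $c$ with value set $\{1,\dots,W\}$. The *size* of a circuit includes its tables. Its *depth* is the largest number of gates on a directed path within one stage.

The exact constant comes from the following choice of heights.

**Lemma 2.** *For positive integers $p,k,V$, put*

$$
H_j=\Big\lceil \frac Vp\sum_{l=k-j+1}^{k}\frac1l\Big\rceil\qquad(j=1,\dots,k).
$$

*Then $\sum_jH_j\le kV/p+k$. Let $v\in\mathbb R_{\ge0}^p$ satisfy $|v|\le V$, and let $i_1,\dots,i_k$ be independent and uniform in $\{1,\dots,p\}$. Then*

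$$
\Pr\big[v_{i_j}\ge H_j\text{ for all }j\big]\le k!/k^k.
$$

*Proof.* Let $\tilde H_j$ be the value before rounding, with $\tilde H_0=0$. In $\sum_j\tilde H_j$ the term $1/l$ occurs $l$ times, so this sum equals $kV/p$.

Let $\varphi_j$ be the fraction of indices $i$ with $v_i\ge H_j$. Since the heights are nondecreasing,

$$
v_i\ge\sum_j(\tilde H_j-\tilde H_{j-1})\mathbf 1[v_i\ge H_j].
$$

Averaging over $i$ and dividing by $V/p$ gives $\sum_j\varphi_j/(k-j+1)\le1$. The arithmetic–geometric mean inequality now gives $\prod_j\varphi_j\le k!/k^k$. ∎

**Lemma 3.** *Let $p,b,d,k,B$ be positive integers with $k<p$ and*

$$
24\cdot2^b\le\frac{k^k}{k!},\qquad 
W:=\Big\lfloor B\big(1-(1-k/p)^d\big)+p+dk\Big\rfloor<B. \tag{4}
$$

*(a) In time polynomial in $p,B,d,2^b$, one can sample a staged circuit for a map that always satisfies (S1) and is a $(W,B,B+p+1)$-code with probability at least $3/4$.*

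*(b) In time $2^{B+p}$ times such a polynomial, one can construct deterministically a $(W,B,d(B+p+1)^d)$-code. Its circuit has depth 1 and size polynomial in $p,B,d,2^b$.*

*Proof.* Put $V_1=B-p$. Given $V_c$, let $H_{c,1},\dots,H_{c,k}$ be the heights of Lemma 2 for $V=V_c$, and put $V_{c+1}=V_c-\sum_jH_{c,j}$. By induction and (4),

$$
V_{c+1}\ge(B-p)(1-k/p)^c-ck\ge B(1-k/p)^d-p-dk>0.
$$

In particular, $B-V_{d+1}\le W$.

Each word $z$ of length $c$ will receive positions $i_1(z),\dots,i_k(z)\in\{1,\dots,p\}$. Let $z^-$ be $z$ without its last block, and let $\mathbf e_i$ denote a unit vector. Define

$$
S(z)=S(z^-)+\sum_{j=1}^kH_{c,j}\,\mathbf e_{i_j(z)}.
$$

Then $|S(z)|=B-V_{c+1}$, so (S1) holds for any choice of positions.

For (S2) it suffices to consider integer vectors $u$, of which there are $\binom{B+p}{p}\le2^{B+p}$. Suppose that $u\ge S(z^-)$. The residual $v=u-S(z^-)$ is nonnegative and has $|v|\le V_c$. Moreover, $u\ge S(z)$ is possible only if $z$ *fits* $v$, meaning that $v_{i_j(z)}\ge H_{c,j}$ for all $j$.

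(a) Put $T=B+p+2$ and $M=bd+1+k\lceil\log_2p\rceil$. Embed the words injectively in the field with $2^M$ elements, and evaluate on them a uniformly random polynomial of degree less than $T$. Read each value as an integer, reduce it modulo $p^k$, and use its base-$p$ digits as the positions. The position tuples of any $T$ distinct words are independent, and each possible tuple has probability at most $2p^{-k}$. The resulting map has a staged circuit of polynomial size.

Fix $u$. If it dominates the vectors of at least $T$ words, it dominates those of a set of exactly $T$ words that is closed under taking nonempty prefixes. Such a set is described in breadth-first order by a binary string of length $2^b(T+1)$ with $T$ ones. So there are at most

$$
\binom{2^b(T+1)}{T}\le(6\cdot2^b)^T
$$

such sets. For a fixed set, reveal the positions with parents before children. By Lemma 2, all its words are dominated with probability at most $(2k!/k^k)^T$. By (4), the failure probability for $u$ is at most $2^{-T}$. Summing over $u$ gives at most $1/4$.

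(b) Now let the positions depend only on the length $c$ and the last block $y$. Fix $c$ and process the $2^b$ blocks in turn. For each integer vector $v\ge0$ with $|v|\le V_c$, let $n(v)$ count the processed blocks that fit $v$. Put $\Psi=\sum_v2^{n(v)}$, so initially $\Psi\le2^{B+p}$.

Uniformly random positions for the next block increase $\Psi$ by at most $2^{-b}\Psi$ in expectation, by Lemma 2 and (4). Fix these positions one at a time without increasing the conditional expectation. This expectation can be computed within the stated time, because the conditional probability of fitting each $v$ is a product of at most $k$ explicit factors.

At the end $\Psi\le e\,2^{B+p}$, so $n(v)\le B+p+1$ for every $v$. Hence the empty word and every dominated word have at most $B+p+1$ dominated children, which gives (S2). Finally, $w_{c,i}$ is a single gate with arguments $w_{c-1,i}$ and $y_c$, or just $y_1$ when $c=1$. ∎

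### 4.2. Second Part: From Codes to Ratios

**Lemma 4.** *Fix a rational $\xi\in(0,1]$. Suppose that a staged circuit of depth $\Delta$ computes a map $S$ satisfying (S1), and also has a wire of stage $d$ that evaluates a Boolean formula $\Phi(y_1,\dots,y_d)$. In time polynomial in its size, $K$, $W$ and $2^b$, one can construct a polytope $\Lambda$ and $p$ linear ratios, with numerators and denominators positive on $\Lambda$, whose sum $f$ has the following properties.*

*(i) If $\Phi$ is satisfiable, then some $x\in\Lambda$ has $f(x)\le W$.*

*(ii) If $S$ satisfies (S2) and some $x\in\Lambda$ has $f(x)\le B/(1+\xi)$, then $\Phi$ is satisfiable.*

*The data are integers of absolute value at most $W^{A+1}$, where $A=O\big(b+\log(dK)+d(\Delta+\log p)\big)$.*

*Proof.* Choose a prime $q$ with $q_0<q\le2q_0$, where $q_0=\max\{2^b,dK^2\}$. Regard blocks as distinct elements of $\mathbb F_q$. For $r\in\mathbb F_q$, define the hash

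$$
R_r(y_1,\dots,y_c)=\sum_{j=1}^cy_jr^{j-1},\qquad R_r(\emptyset)=0.
$$

*The polytope.* For every $r$, every stage $c$ and every wire $w$ of stage at most $c$, introduce a probability distribution $\mu_{r,c,w}$ on triples $(a,y,v)$. Here $a\in\mathbb F_q$, $y$ is a block, and $v$ is a value of $w$. In the intended solution, $a$ is the hash of the first $c-1$ blocks and $y$ is block $c$. The probabilities are the variables of the polytope. We impose the following linear conditions.

- (C1) For fixed $r,c$, the law of $(a,y)$ is the same for all $w$. If $c=1$, then $a=0$ almost surely. If $w$ is the input $y_c$, then $v=y$ almost surely.
- (C2) For each $r$ and each gate $w=\psi(w',w'')$ of stage $c$, there is a further distribution on tuples $(a,y,v',v'')$. Under it, $(a,y,v')$, $(a,y,v'')$ and $(a,y,\psi(v',v''))$ have laws $\mu_{r,c,w'}$, $\mu_{r,c,w''}$ and $\mu_{r,c,w}$.
- (C3) For $c<d$, the law of $(a+yr^{c-1},v)$ under $\mu_{r,c,w}$ equals the law of $(a,v)$ under $\mu_{r,c+1,w}$.
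- (C4) If $w$ is the wire evaluating $\Phi$, then $v=1$ almost surely under $\mu_{r,d,w}$.

*The ratios.* Let $Z_i\in\{1,\dots,W\}$ have the law of $v$ under $\mu_{r,c,w_{c,i}}$, averaged over all $r$ and $c$. Put

$$
\rho_i=\frac{\mathbb E Z_i^{A+1}}{\mathbb E Z_i^{A}},\qquad f=\sum_{i=1}^p\rho_i. \tag{5}
$$

Both expectations are positive linear functions of the variables. Their common factor $1/(qd)$ cancels, leaving integer coefficients. Let $A$ be the least positive integer such that

$$
\big(2^{\Delta+1}(p+1)\big)^d\lambda<1,\qquad\text{where }\lambda=qd\,(1+\xi)^{-A}. \tag{6}
$$

This gives the stated bounds on the data and the construction time.

*Proof of (i).* A satisfying assignment $z$ gives a feasible point at which all distributions are point masses. Each $\rho_i$ is then a weighted average of the $i$th coordinates of $S$ on prefixes of $z$. By (S1), $\rho_i\le S(z)_i$, so $f\le W$.

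*Proof of (ii).* Put $u_i=(1+\xi)\rho_i$, so that $|u|\le B$. Jensen's inequality gives $\mathbb EZ_i^{A+1}\ge(\mathbb EZ_i^A)^{1+1/A}$, and hence $\mathbb EZ_i^A\le\rho_i^A$. By Markov's inequality, $\Pr[Z_i>u_i]\le(1+\xi)^{-A}$. Consequently

$$
\mu_{r,c,w_{c,i}}[v>u_i]\le\lambda\qquad\text{for all }r,c,i. \tag{7}
$$

Let $G_c$ be the set of words $z$ of length $c$ with $S(z)\le u$, and let $G_0=\{\emptyset\}$. By (S2), the sets $G_1,\dots,G_d$ contain at most $K$ words in total. Two distinct words of equal length have the same hash for fewer than $d$ values of $r$. Since $q>dK^2$, we can fix an $r$ for which $R_r$ is injective on every $G_c$.

At stage $c$, call $(a,y)$ *readable* if $a=R_r(z)$ for some $z\in G_{c-1}$. This $z$ is unique. Call $(a,y,v)$ *correct for $w$* if $(a,y)$ is readable and $v$ is the value of $w$ on $zy$.

Let $e_c$ be the largest probability of being incorrect under $\mu_{r,c,w}$, over all wires $w$ of stage at most $c$. Let $e_c'$ be the same maximum over the input $y_c$ and the wires of stage less than $c$. By (C2), the error probability of a gate is at most the sum of those of its arguments. Hence $e_c\le2^\Delta e_c'$. By (C1), $e_1'=0$.

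Let $D_i$ be the event that $(a,y)$ is readable and $S(zy)_i>u_i$. On this event, the value of $w_{c,i}$ is either incorrect or larger than $u_i$. By (7), $D_i$ has probability at most $e_c+\lambda$. By (C1), this bound holds under $\mu_{r,c,w}$ for every $w$. Thus, for every wire $w$ of stage at most $c$, with probability at least

$$
1-(p+1)e_c-p\lambda
$$

the triple is correct and $zy\in G_c$.

On this event, $a+yr^{c-1}=R_r(zy)$ and $v$ is the value of $w$ on $zy$. By (C3) and injectivity on $G_c$, the triple for $w$ at stage $c+1$ is correct with at least the same probability. In particular, the pair at stage $c+1$ is readable with at least this probability. By (C1), the same bound therefore holds for the new input $y_{c+1}$. We obtain

$$
e_{c+1}\le2^\Delta(p+1)(e_c+\lambda),\qquad e_1=0.
$$

Induction and (6) give $e_d\le(2^{\Delta+1}(p+1))^d\lambda<1$. So, with positive probability, the triple for the wire evaluating $\Phi$ is correct. By (C4) its value is 1, and the corresponding word $zy$ satisfies $\Phi$. ∎

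### 4.3. The Lower Bounds

We say that an algorithm *achieves factor $\alpha$* if, on instances with all $\gamma_i=1$, it returns a feasible point with $f(x)\le\alpha f^*$. This is weaker than returning an $\alpha$-solution.

If $\alpha(1+\xi)W\le B$, such an algorithm decides the formula of Lemma 4. We first test by linear programming whether $\Lambda$ is empty, and reject if it is. Otherwise we accept exactly when the returned value is at most $B/(1+\xi)$.

The next two proofs share their parameters. Given $\delta\in(0,1)$, fix rationals $\theta$ and $\sigma$ with

$$
0<\theta\le\delta/4,\qquad \ln2<\sigma\le(1+\theta)\ln2.
$$

Then

$$
(1-\delta)(1+\theta)^3\le e^{-\delta/4}\le1-\delta/8. \tag{8}
$$

For a formula with $n$ variables, we will choose $b$ with $b\to\infty$ and $b=o(n)$, and put

$$
d=\lceil n/b\rceil,\qquad k=\lceil\sigma b\rceil.
$$

Unused variables fill the last block. We have $dk=(\sigma+o(1))n$. Since $k^k/k!\ge e^{k-1}/\sqrt k$, the first condition in (4) holds for large $n$.

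A CNF formula of fixed width, without repeated clauses, has polynomial size. It can be evaluated by gates of stage $d$ and depth $O(\log n)$, which we append to the circuit of the code.

**Theorem 2.** *Assume SETH, and fix $\alpha>1$ and $\delta\in(0,1)$. No deterministic algorithm achieves factor $\alpha$ in time $e^{(1-\delta)\kappa(\alpha)p}N^{O(1)}$. This holds even for instances with integer data whose length in unary is at most $2^{p^{2/3}}$.*

*Proof.* Write $\kappa=\kappa(\alpha)$. Choose a rational $\nu$ with $\kappa/(1+\theta)\le\nu<\kappa$. Since $1-e^{-\nu}<1/\alpha$, there are an integer $\beta$ and a rational $\xi\in(0,1]$ with

$$
1-e^{-\nu}+\frac{1+\nu}{\beta}<\frac1{\alpha(1+\xi)}. \tag{9}
$$

Put $p=\lceil\sigma n/\nu\rceil$ and $B=\beta p$. Then $dk/p\to\nu$ and $k/p\to0$, so $W/B$ tends to the left side of (9). For large $n$, condition (4) holds and $\alpha(1+\xi)W\le B$. Also $\kappa p\le(1+\theta)^2n\ln2+O(1)$, so (8) gives

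$$
e^{(1-\delta)\kappa p}=O\big(2^{(1-\delta/8)n}\big). \tag{10}
$$

Take $b=\lceil\sqrt n\,\rceil$ and use Lemma 3(b). Then $\log K$ and the exponent $A$ in Lemma 4 are $O(\sqrt n\log n)$. For every fixed clause width, the resulting instance has unary length $2^{O(\sqrt n\log^2n)}$. This is at most $2^{p^{2/3}}$ for large $n$. Once the code is available, the supposed algorithm therefore decides the formula in time $2^{(1-\delta/8)n+o(n)}$.

It remains to pay for the code. It does not depend on the formula, and it is constructed in time $O(2^{Cn})$ for a constant $C\ge1$ depending only on $\alpha$ and $\delta$.

Given a formula with $n_0$ variables, put $n=\lfloor n_0/(2C)\rfloor$ and construct the code once. Enumerate the assignments to $n_0-n$ variables, and decide each remaining formula as above. The total time is

$$
O(2^{n_0/2})+2^{(1-\delta/(16C))n_0+o(n_0)}.
$$

The saving in the exponent is independent of the clause width, contrary to SETH. ∎

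**Theorem 3.** *Assume randomized SETH, and fix $\delta\in(0,1)$. In each of the following cases there is a constant $c$ such that no bounded-error algorithm achieves the given factor in the given time on all instances with $N\le p^c$:*

*(i) a fixed factor $\alpha>1$, in time $O(e^{(1-\delta)\kappa(\alpha)p})$;*

*(ii) an admissible factor $\alpha(p)$, in time $O(e^{(1-\delta)p/\alpha(p)})$.*

*Proof.* Choose a clause width for which satisfiability has no bounded-error algorithm running in time $O(2^{(1-\delta/16)n})$. Take $b=\lceil\log_2n\rceil$ and use Lemma 3(a). Lemma 4 then produces an instance in time polynomial in $n$, $p$ and $B$. The code may fail (S2), but this has probability at most $1/4$ and affects only unsatisfiable formulas.

(i) Choose $p$, $B$ and $\xi$ as in Theorem 2. The instance has length polynomial in $p$. By (10), the algorithm would decide satisfiability in time $O(2^{(1-\delta/8)n})$, a contradiction.

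(ii) Let $p$ be the least integer with $p/\alpha(p)\ge(1+\theta)^2\sigma n$. Since $\alpha$ is nondecreasing, minimality gives

$$
p/\alpha(p)\le(1+\theta)^2\sigma n+1. \tag{11}
$$

We have $p\ge n$, and admissibility gives $\log p=o(n)$. Put $\xi=\theta$, $\beta=\lceil16\alpha(p)/\theta\rceil$ and $B=\beta p$. Using $1-(1-k/p)^d\le dk/p$, we obtain for large $n$

$$
\frac WB\le\frac{dk}{p}+\frac2\beta
\le\frac1{\alpha(p)}\Big(\frac{1+o(1)}{(1+\theta)^2}+\frac\theta8\Big)
\le\frac1{(1+\theta)\alpha(p)}.
$$

So the algorithm decides the formula. The reduction takes time $p^{O(1)}=2^{o(n)}$. By (8) and (11), the algorithm takes time $O(2^{(1-\delta/8)n})$, again a contradiction. ∎

A factor $N^{O(1)}$ in the running time does not change Theorem 3. On these instances it can be absorbed by decreasing $\delta$.

**Theorem 4.** *Under randomized ETH, no polynomial-time bounded-error algorithm achieves a factor $o(p/\log p)$.*

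*Proof.* Fix a rational $\varepsilon>0$. For a 3-CNF formula with $n$ variables, take

$$
p=\lceil2^{\varepsilon n}\rceil,\qquad B=p^2,\qquad k=b=\lceil\log_2n\rceil,\qquad d=\lceil n/b\rceil,\qquad \xi=1.
$$

For large $n$ we have $dk\le2n$, so $W\le2np+p+2n\le5np$ and (4) holds. Moreover,

$$
\frac{B}{2W}\ge\frac p{10n}\ge\frac{\varepsilon p}{10\log_2p}.
$$

A factor $o(p/\log p)$ is eventually smaller than this gap. By Lemmas 3(a) and 4, the reduction takes time $p^{O(1)}$, with an exponent independent of $\varepsilon$. Thus 3-SAT would have a bounded-error algorithm running in time $2^{O(\varepsilon n)}$ for every $\varepsilon>0$. ∎

For $\alpha$-solutions, these bounds hold for every prescribed pattern of nonzero signs. Indeed, the ratios (5) lie in $[1,W]$, so $W+1-\rho_i$ is again a positive linear ratio. Replacing $\rho_i$ by $-(W+1-\rho_i)$ changes the sign of its coefficient and leaves $f-f_0$ unchanged.

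Table 1 collects the results.

**Table 1.** The cost of an $\alpha$-solution. Polynomial factors in $N$ are omitted, and $\delta>0$ is arbitrarily small.

| Factor | Achieved deterministically | Impossible | Hypothesis |
|---|---|---|---|
| Fixed $\alpha>1$ | $(\alpha/(\alpha-1))^{(1+\delta)p}$ | $(\alpha/(\alpha-1))^{(1-\delta)p}$ | SETH |
| Admissible $\alpha(p)$ | $e^{(1+\delta)p/\alpha(p)}$ | $e^{(1-\delta)p/\alpha(p)}$ | Randomized SETH |
| Best in polynomial time | Factor $O(p/\log p)$ | Factor $o(p/\log p)$ | Randomized ETH |

## 5. Concluding Remarks

Under SETH, the optimal base of the exponential for approximating SLRP within a fixed factor $\alpha$ is $\alpha/(\alpha-1)$, and linear feasibility problems suffice to approach it. The lower bound covers every deterministic branch and bound method that spends polynomial time per node. No relaxation, branching rule or deleting rule can lower this base in the worst case. It also excludes a $(1+\varepsilon)$-approximation scheme with running time $(C/\varepsilon)^{cp}N^{O(1)}$ for absolute constants $C$ and $c<1$.

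These statements concern growing $p$, and the denominators in the hard instances range over many orders of magnitude. They do not determine the cost for fixed $p$ as $\varepsilon\to0$, or for denominators of bounded spread. For signed coefficients, the guarantee applies to $f-f_0$ rather than to $f$ itself.
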